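# Beyond Spectral Deconfounding: With Uncorrelated Errors, the Sample Covariance Loses a Power of $n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral deconfounding estimates an $s$-sparse vector $\beta$ when hidden confounders have moved the regression coefficient to $\beta+b$. Its guarantee assumes errors independent of the predictors, whereas heterogeneous or nonlinear effects give only uncorrelated errors. We show that this difference changes which methods are optimal. We consider $p\ge n$ sub-Gaussian predictors with bounded variances and covariance bounded below, uncorrelated sub-Gaussian errors of size $\sigma$, sparsity $s\lesssim n/\log p$, and $\|b\|_2^2\le s\sigma^2/p$. Already for $s=1$, every estimator that uses only sample means and covariances has worst-case error at least of order $\sigma n^{-1/3}$. Lava attains this order up to a logarithm, and the Trim transform with its default threshold can be inconsistent. In contrast, the Lasso after a non-spectral transformation, built from two passes through the observations, attains the unconfounded $\ell_1$-rate $\sigma s\sqrt{\log p/n}$ on the whole class. We give an application to average causal effects with an unspecified outcome mechanism.

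## 1. Introduction

A hidden variable that influences many predictors adds a small dense vector $b$ to a sparse regression coefficient $\beta$. Ćevid, Bühlmann and Meinshausen (2020), henceforth ĆBM, proposed to shrink the large singular values of the design and then run the Lasso. Under suitable conditions, this recovers $\beta$ at the same rate as without confounding.

The regression error in their model is a projection residual, so it is automatically uncorrelated with the predictors. Their proof needs it to be independent of them, which they obtain from joint Gaussianity. They suggest that uncorrelatedness may be enough. The question matters in applications: independence is lost if the response is binary, or if the effect of a predictor differs between hidden subpopulations.

With uncorrelated errors, $\beta+b$ is still determined by the population second moments. It is therefore natural to expect that the sample second moments carry the relevant information. We prove that they lose a polynomial part of it. For bounded $s$, the optimal worst-case errors in the class of Section 2.1 are as follows, up to logarithmic factors.

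| | from the sample covariance | from the full data |
|---|---|---|
| independent errors | $n^{-1/2}$ | $n^{-1/2}$ |
| uncorrelated errors | $n^{-1/3}$ | $n^{-1/2}$ |

Thus the conclusion of ĆBM survives without independence, but it requires a transformation outside the spectral class.

### 1.1 Relation to other work and our contribution

The closest work is ĆBM. Their class contains Lava (Chernozhukov et al., 2017), the Puffer transform (Jia and Rohe, 2015) and adjustment for principal components. Guo et al. (2022) construct confidence intervals and allow non-Gaussian confounders. They keep a linear outcome equation with independent noise and a lower bound on the strength of the confounders. Wang and Shah (2025) treat a known nonlinear link, with conditionally centred errors and a bounded number of sufficiently strong confounders. Scheidegger et al. (2025) and Nava et al. (2026) apply spectral transformations to additive models and boosting. Without confounding, the Lasso is known to tolerate misspecification (Bühlmann and van de Geer, 2015).

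Our transformation uses the least-mean-squares recursion of Widrow and Hoff (1960), whose deterministic stability is classical (Hassibi et al., 1996). Deshpande et al. (2018) use a normalized version of this recursion for inference from adaptively collected data. Kong and Valiant (2018) use powers of the strictly triangular part of $XX^T$ to estimate moments without bias. The defect of spectral transformations that we identify is related to the own-observation bias discussed by Newey and Robins (2018).

We make three contributions.

1. We attain the Lasso rate with uncorrelated errors, without assuming a factor structure, an eigenvalue gap or a compatibility condition (Theorem 1).
2. We determine the optimal exponent, $1/3$, for all covariance-based estimators (Theorem 2). We know of no earlier separation of this kind.
3. We apply the method to a nonparametric confounding model (Theorem 4).

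The proofs also give the compatibility condition for Trim and Lava up to sparsity of order $n/\log p$ (Proposition 5). ĆBM expected this condition to hold broadly.

## 2. The models

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)\in\mathbb R^p\times\mathbb R$, with $p\ge n\ge2$. The design $X$ has rows $x_i^T$ and columns $X_j$, and $Y=(y_i)$. Put $\Sigma=\mathbb E xx^T$ and $\|v\|_\Sigma^2=v^T\Sigma v$. The sub-Gaussian norm is $\|\zeta\|_{\psi_2}=\inf\{t>0:\mathbb Ee^{\zeta^2/t^2}\le2\}$. Our design assumption is that, for some $K\ge1$,

$$
\textbf{(D)}\qquad \lambda_{\min}(\Sigma)\ge 1/K,\qquad \max_j\Sigma_{jj}\le K,\qquad \|v^Tx\|_{\psi_2}\le K\|v\|_\Sigma\ \text{ for all }v .
$$

The largest eigenvalue of $\Sigma$ may be of order $p$.

### 2.1 Perturbed linear model with uncorrelated errors

Let $\mathcal P(s,\sigma,K)$ consist of the distributions satisfying (D), each with a vector $\beta$ having at most $s$ nonzero entries, such that

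$$
y=x^T(\beta+b)+\epsilon,\qquad \mathbb E[x\epsilon]=0,\qquad \|\epsilon\|_{\psi_2}\le\sigma,\qquad \|b\|_2^2\le \frac{s\sigma^2}{p}. \tag{2.1}
$$

Apart from the tail condition, this says only that the best linear predictor is close to a sparse vector. ĆBM derive the order $\|b\|_2^2=O(\sigma^2/p)$ from dense confounding. Two admissible choices of $\beta$ for one distribution differ by at most $2\sigma\sqrt{s/p}$ in $\ell_2$-norm, which does not affect our rates. We also write $\epsilon$ for the vector of the $n$ errors.

### 2.2 Nonparametric confounding model

Let $H$ be a hidden variable with values in an arbitrary space. Write $x=m+\xi$ with $m=\mathbb E[x\mid H]$. Then $\Sigma=\Sigma_H+\Sigma_\xi$, where $\Sigma_H=\mathbb Emm^T$ and $\Sigma_\xi=\mathbb E\xi\xi^T$. Suppose that

$$
y=f(x_S,H,\nu),\qquad |S|\le s, \tag{2.2}
$$

where $f$ is unknown, $\mathbb Ey^2<\infty$, and $\nu$ is independent of $x$ given $H$. Define $\beta=\Sigma_\xi^{-1}\mathbb E[\xi y]$. This vector is supported on $S$ and has a causal meaning in two standard cases.

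**(i)** *$\xi$ is Gaussian and independent of $(H,\nu)$.* After shifting $x$ by $t$, the mean outcome is $\mathbb E[y\exp(t^T\Sigma_\xi^{-1}\xi-t^T\Sigma_\xi^{-1}t/2)]$. Its gradient at $t=0$ is $\beta$. This is Stein's identity.

**(ii)** *The coordinates $x^{(j)}$ are independent given $H$*, as in Wang and Blei (2019). Then
$$\beta_j=\frac{\mathbb E\,\mathrm{Cov}(x^{(j)},y\mid H)}{\mathbb E\,\mathrm{Var}(x^{(j)}\mid H)}.$$
For binary $x^{(j)}$, this is the variance-weighted average treatment effect (Angrist, 1998).

In both cases $y-x^T\beta$ is uncorrelated with $\xi$. The linear confounding model therefore holds at the level of second moments, but in general its error is not independent of $x$.

## 3. Methodology

For an $n\times n$ matrix $F$ and $\lambda>0$, let

$$
\hat\beta\in\arg\min_v\Big\{\frac1n\|F(Y-Xv)\|_2^2+\lambda\|v\|_1\Big\}. \tag{3.1}
$$

### 3.1 Spectral transformations and covariance-based estimators

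A spectral transformation changes the singular values $d_1\ge\dots\ge d_n$ of $X$ and keeps the singular vectors. Trim caps them at a threshold, by default $d_{\lfloor n/2\rfloor}$. Puffer makes them equal. Lava takes $F^2=n\lambda_2(XX^T+n\lambda_2I)^{-1}$.

We call an estimator **covariance-based** if it is a possibly randomized function of the Gram matrix of $[\mathbf 1,X,Y]$, that is, of the sample means and covariances. Every spectral transformation followed by (3.1) is of this type, provided that its tuning is deterministic or computed from this Gram matrix. So are Gaussian likelihood methods for factor models. Cross-validation uses individual observations and falls outside the definition.

### 3.2 The two-pass transform

Let $L$ be the strictly lower triangular part of $XX^T$. For $\tau>0$ and $\eta=\tau^{-2}$, define

$$
B=(I+\eta L)^{-1},\qquad W=\tfrac12(B+B^T),\qquad F=W^{1/2}. \tag{3.2}
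$$

We call $F$ the **two-pass transform**. By Lemma 7, $W$ is positive definite when $\tau\ge\max_i\|x_i\|_2$. Our default for $\tau^2$ is the smallest element of $\{p,2p,4p,\dots\}$ that is at least $2\max_i\|x_i\|_2^2$.

For $u\in\mathbb R^n$, the vector $r=Bu$ is computed by

$$
\theta_0=0,\qquad r_i=u_i-x_i^T\theta_{i-1},\qquad \theta_i=\theta_{i-1}+\eta x_ir_i. \tag{3.3}
$$

The same recursion in reverse order gives $B^Tu$. A gradient step for (3.1) thus costs $O(np)$, as for the plain Lasso, and $F$ need never be formed.

### 3.3 Some intuition

Let $\hat\Sigma=X^TX/n$ and $R_i=(\hat\Sigma-x_ix_i^T/n+\lambda_2I)^{-1}$. For Lava, the Sherman–Morrison formula gives

$$
X^TF^2\epsilon=\sum_{i=1}^n\frac{\lambda_2R_i\,x_i\epsilon_i}{1+x_i^TR_ix_i/n}.
$$

The denominator reweights each observation by a nonlinear function of its own predictors, and the condition $\mathbb E[x\epsilon]=0$ does not survive such a reweighting. Heuristically, the choice $\lambda_2=tp/n$ creates a bias of order $1/t$ and leaves confounding of order $\sqrt{t/n}$. The best balance is $n^{-1/3}$.

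For the recursion (3.3), we have instead $\epsilon^TBX_j=\sum_iv_{i-1}^Tx_i\epsilon_i$, where $v_{i-1}$ depends only on earlier observations. This is a martingale as soon as $\mathbb E[x\epsilon]=0$. The transform still caps the singular values of the design at $\sqrt2\,\tau$.

## 4. Theoretical Results

### 4.1 Notation

The positive constants $c$ and $C$ depend only on $K$ and may change between occurrences. We take $s\ge1$, and $e_j$ is the $j$-th coordinate vector. For a symmetric transformation $F$, put $M=X^TF^2X/n$. We will use the restricted eigenvalue bound

$$
v^TMv\ge c\|v\|_2^2-C\frac{\log p}{n}\|v\|_1^2\qquad\text{for all }v\in\mathbb R^p. \tag{4.1}
$$

All our upper bounds have the form

$$
\|\hat\beta-\beta\|_1\le Cs\lambda,\qquad \|\hat\beta-\beta\|_2\le C\sqrt s\,\lambda. \tag{4.2}
$$

### 4.2 Main results for the perturbed linear model

**Theorem 1.** *Let $s\log p\le cn$, and use the two-pass transform with the default $\tau$. For every model in $\mathcal P(s,\sigma,K)$, with probability at least $1-C/n$, the bounds (4.2) hold for all*
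$$\lambda\ge C\sigma\sqrt{\frac{\log p}{n}}.$$

This is the usual Lasso rate. Up to replacing $\log p$ by $\log(p/s)$, it is optimal even for $b=0$ and independent Gaussian errors (Raskutti et al., 2011).

**Theorem 2.**

*(a) There are universal constants $c_0>0$ and $n_0$ with the following property. For all $p\ge n\ge n_0$, all $\sigma>0$ and every covariance-based estimator $\hat\beta$, some model in $\mathcal P(1,\sigma,3)$ satisfies*
$$
\mathbb P\big(|\hat\beta_1-\beta_1|\ge c_0\,\sigma n^{-1/3}\big)\ge 2/5 .
$$

*(b) Let $s\log p\le cn$, and use Lava with $\lambda_2=p(\log p/n)^{2/3}$. For every model in $\mathcal P(s,\sigma,K)$, with probability at least $1-C/n$, the bounds (4.2) hold for all $\lambda\ge C\sigma(\log p/n)^{1/3}$.*

The two theorems separate the sample covariance from the full data whenever $\log p=o(n^{1/3})$.

The models used in part (a) belong to case (i) of Section 2.2. They have two hidden subpopulations with different effects of $x^{(1)}$, and about $n^{2/3}$ confounders act in one of them. Adjusting for these confounders uses up $n^{2/3}$ degrees of freedom in that subpopulation, which shifts the average effect by order $n^{-1/3}$. The proof shows that the sample covariance contains too little information to correct the shift.

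### 4.3 A general bound and the confounding model

Theorem 1 follows from a bound in which even uncorrelatedness is not assumed.

**Theorem 3.** *Assume (D) and $s\log p\le cn$. Let $\beta$ be $s$-sparse and $b$ arbitrary. Suppose that $\epsilon=y-x^T(\beta+b)$ satisfies $\|\epsilon\|_{\psi_2}\le\sigma$. Fix a deterministic $\tau^2\ge\max(p,\operatorname{Tr}\Sigma)$, and put*
$$
\mu=\mathbb E[x\epsilon],\qquad G=\frac1n\sum_{k=0}^{n-1}(I-\eta\Sigma)^k .
$$
*Outside an event of probability at most $Cp^{-2}$, the following holds. If $\max_i\|x_i\|_2\le\tau$, then the two-pass estimator satisfies (4.2) for all*
$$
\lambda\ge C\Big(\sigma\sqrt{\frac{\log p}{n}}+\frac{\tau\|b\|_2}{\sqrt{ns}}+\|G\mu\|_\infty\Big).
$$

**Remark.** For bounded predictors one can take $\tau^2=O(p)$. With $\mu=0$, the Lasso rate then holds under $\|b\|_2^2=O(s\sigma^2\log p/p)$, which is condition (A1′) of ĆBM. In general the default gives $\tau^2=O(p\log n)$, which is why (2.1) omits the logarithm.

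For the model (2.2), we measure the amount of confounding by

$$
d=p\,\max_j\Big[\Sigma_H\big(\Sigma_H+\tfrac pnI\big)^{-1}\Big]_{jj}.
$$

**Theorem 4.** *Consider (2.2) in case (i) or (ii). Assume (D), $\|y\|_{\psi_2}\le\sigma$, $\lambda_{\min}(\Sigma_\xi)\ge1/K$ and $\max_j\sum_k|(\Sigma_\xi)_{jk}|\le K$. Put $\Lambda=\log p+d\log n$, and suppose that $s\Lambda\le cn$. With probability at least $1-C/n$, the two-pass estimator with the default $\tau$ satisfies (4.2) for all $\lambda\ge C\sigma\sqrt{\Lambda/n}$.*

If $\Pi$ is the projection onto the range of $\Sigma_H$, then $d\le p\max_j\Pi_{jj}$. Hence $d$ is bounded when this range has bounded dimension and is spread evenly over the coordinates, whatever the strengths of the confounders. In that case the average causal effects are estimated at the Lasso rate, without any linearity, additivity or smoothness of $f$.

### 4.4 Performance of the standard spectral transformations

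The difficulty for spectral transformations does not come from the compatibility condition.

**Proposition 5.** *Assume (D) and $\log p\le cn$. With probability at least $1-Cp^{-2}$, the bound (4.1) holds for Lava with every $\lambda_2\ge p/n$. It also holds for Trim with every threshold at least $\sqrt{ap}$, $0<a\le1$, after multiplying its right-hand side by $a$.*

If the errors are centred and independent of $x$, a sub-Gaussian tail bound conditional on $X$ gives $\|X^TF^2\epsilon/n\|_\infty\le C\sigma\sqrt{\log p/n}$ with high probability. Proposition 5 and Lemma 11 then give the Lasso rate for Lava with $\lambda_2=p/n$, as in ĆBM. This is the first row of the table in Section 1. With uncorrelated errors, the default tuning can fail even without confounding.

**Proposition 6.** *Let $p/n\to\infty$ and $\log p/n\to0$. There are models in $\mathcal P(2,\sigma,K)$, with fixed $\sigma$ and $K$, $b=0$ and $\Sigma=\frac74I$, for which*
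$$\mathbb P\Big(\inf_{\lambda>0}\|\hat\beta-\beta\|_1\ge\tfrac14\Big)\to1$$
*for each of the following: Trim at the median, Puffer, and Lava with $n\lambda_2=d_{\lfloor n/2\rfloor}^2$.*

## 5. Discussion

In the perturbed linear model, the Lasso rate requires only uncorrelated errors, and it is reached by changing the preprocessing step alone. It does require more than the sample covariance. In particular, releasing only means and covariances can cause a loss that no later analysis can repair.

Several questions remain. Our lower bound uses a growing number of confounders, so it says nothing against principal component adjustment for a fixed number of pervasive ones. It determines the exponent of $n$, but not the optimal dependence on $s$ or $\log p$ for covariance-based estimators. Our penalty levels involve $\sigma$, $K$ and, in Theorem 4, $d$. We have not studied their data-driven choice or the numerical performance of the method.

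## Appendix A. Proofs

### A.1 Properties of the two-pass transform

In this subsection $\tau$ is deterministic, (D) holds and $\log p\le cn$. Let $\mathcal F_i$ be generated by the first $i$ observations, and let

$$
\mathcal E=\Big\{\max_i\|x_i\|_2\le\tau,\ \ \max_j\|X_j\|_2^2\le2Kn\Big\}.
$$

By Bernstein's inequality, with probability at least $1-Cp^{-2}$,

$$
\Sigma_{jj}/2\le\|X_j\|_2^2/n\le2K\qquad\text{for all }j. \tag{A.1}
$$

**Lemma 7.** *If $\max_i\|x_i\|_2\le\tau$, then for every $u$ the recursion (3.3) satisfies*
$$
\tfrac12\|r\|_2^2\le u^TWu\le2\|u\|_2^2,\qquad \max_i\|\theta_i\|_2^2\le4\eta\|u\|_2^2 .
$$
*Moreover, $X^TWX\preceq2\tau^2I$.*

*Proof.* We have $u=(I+\eta L)r$ and $2r^TLr=\|X^Tr\|_2^2-\sum_i\|x_i\|_2^2r_i^2$. Therefore

$$
u^TWu=u^Tr\ge\tfrac12\|r\|_2^2+\tfrac\eta2\|X^Tr\|_2^2. \tag{A.2}
$$

Cauchy–Schwarz gives $\|r\|_2\le2\|u\|_2$, and hence $u^Tr\le2\|u\|_2^2$. Since $\theta_n=\eta X^Tr$, (A.2) also gives the bound on $\theta_n$. Applying it to the first $i$ rows gives the bound on $\theta_i$.

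For $u=Xv$, the left side of (A.2) equals $v^TX^Tr$. Thus $\|X^Tr\|_2\le2\|v\|_2/\eta$ and $u^TWu\le2\|v\|_2^2/\eta$. ∎

The next two lemmas use the small-ball method (Mendelson, 2015). Put $\pi_0=1/(16K^4)$. Since $\mathbb E(v^Tx)^4\le2K^4\|v\|_\Sigma^4$, the Paley–Zygmund inequality gives

$$
\mathbb P\big((v^Tx)^2\ge\|v\|_\Sigma^2/2\big)\ge\pi_0\qquad\text{for all }v, \tag{A.3}
$$

even with $2\pi_0$ on the right. Lemmas 8 and 9 use (D) only through (A.3) and $\Sigma\succeq I/K$.

**Lemma 8.** *Let $v_{i-1}$ be $\mathcal F_{i-1}$-measurable, $z_i=x_i^Tv_{i-1}$ and $\omega_i=\|v_{i-1}\|_\Sigma$. For $t,a>0$, with probability at least $1-e^{-a}$,*
$$
\frac{\pi_0}{3}\sum_i\min(t^2\omega_i^2,1)\le t^2\sum_iz_i^2+a .
$$

*Proof.* By (A.3),
$$
\mathbb E[e^{-t^2z_i^2}\mid\mathcal F_{i-1}]\le1-\pi_0(1-e^{-t^2\omega_i^2/2})\le\exp\{-\tfrac{\pi_0}3\min(t^2\omega_i^2,1)\}.
$$
Apply Markov's inequality to the resulting exponential supermartingale. ∎

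**Lemma 9.** *Let $\tau^2\ge p$. The probability that $\mathcal E$ holds and (4.1) fails for $M=X^TWX/n$ is at most $e^{-cn}$.*

*Proof.* Fix a unit vector $v$, and run (3.3) with $u=Xv$. Put $v_i=v-\theta_i$ and $z=Bu$. Then

$$
z_i=x_i^Tv_{i-1},\qquad v_i=v_{i-1}-\eta x_iz_i, \tag{A.4}
$$

so $\|v_i\|_2^2\ge\|v_{i-1}\|_2^2-2\eta z_i^2$.

If $\|z\|_2^2\le n/4$, then $\eta n\le1$ gives $\|v_i\|_2^2\ge1/2$ and $\omega_i^2\ge1/(2K)$ for all $i$. Apply Lemma 8 with $t=1$ and $a=\pi_0n/(12K)\le n/4$. It shows that $\|z\|_2^2\ge a$ with probability at least $1-e^{-a}$. On $\mathcal E$, Lemma 7 then gives $v^TMv\ge c_1^2$, where $c_1^2=\pi_0/(24K)$.

On $\mathcal E$ we also have $\|M^{1/2}w\|_2\le2\sqrt K\|w\|_1$ for all $w$. Take a net of radius $c_1/(4\sqrt{Kk})$ in the unit sphere of each $k$-dimensional coordinate subspace. These nets have at most $e^{Ck\log p}$ points in total. Choose $k=\lfloor c_2n/\log p\rfloor\ge1$ with $c_2$ small. A union bound shows that, on $\mathcal E$ and outside an event of probability $e^{-cn}$,
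$$
w^TMw\ge c_1^2\|w\|_2^2/4\qquad\text{for all $k$-sparse }w.
$$

We pass to general $v\ne0$ by Maurey's sampling argument, as in Oliveira (2016). Let $w$ be the average of $k$ independent vectors, each equal to $\|v\|_1\operatorname{sign}(v_j)e_j$ with probability $|v_j|/\|v\|_1$. Then $w$ is $k$-sparse and has mean $v$. Since $M_{jj}\le4K$,
$$
\tfrac14c_1^2\|v\|_2^2\le\mathbb E_w\,w^TMw\le v^TMv+4K\|v\|_1^2/k .\qquad∎
$$

**Lemma 10.** *In the setting of Theorem 3, on $\mathcal E$ and outside an event of probability at most $6p^{-2}$,*
$$
\|X^TW\epsilon/n-G\mu\|_\infty\le C\sigma\sqrt{\log p/n}.
$$

*Proof.* By scaling, assume that $(1+K)\sigma=1$. Fix $j$, and use (A.4) with $v_0=e_j$, so that $\epsilon^TBX_j=\sum_iz_i\epsilon_i$.

*Step 1: a martingale identity.* Define the deterministic vectors
$$w_k=\eta\sum_{l=0}^{k-1}(I-\eta\Sigma)^l\mu=\big(I-(I-\eta\Sigma)^k\big)\Sigma^{-1}\mu.$$
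Since $\eta\Sigma\preceq I$, we have $\|w_k\|_\Sigma\le\|\Sigma^{-1/2}\mu\|_2\le(\mathbb E\epsilon_1^2)^{1/2}\le\sigma$. Hence $\zeta_i=\epsilon_i-x_i^Tw_{n-i}$ satisfies $\|\zeta_i\|_{\psi_2}\le1$. It is independent of $\mathcal F_{i-1}$, and

$$
\kappa_i:=\mathbb E[z_i\zeta_i\mid\mathcal F_{i-1}]=v_{i-1}^T(I-\eta\Sigma)^{n-i}\mu=\eta^{-1}v_{i-1}^T(w_{n-i+1}-w_{n-i}).
$$

Using $x_iz_i=(v_{i-1}-v_i)/\eta$, we obtain
$$z_i\zeta_i-\kappa_i=z_i\epsilon_i+\eta^{-1}\big(w_{n-i}^Tv_i-w_{n-i+1}^Tv_{i-1}\big).$$
The last term telescopes. As $w_0=0$ and $w_n=\eta nG\mu$,

$$
\epsilon^TBX_j-n(G\mu)_j=\sum_i(z_i\zeta_i-\kappa_i). \tag{A.5}
$$

*Step 2: self-normalization.* This step is in the spirit of Bercu and Touati (2008). For real $a$ and $\zeta$,

$$
e^{a\zeta-a^2}\le e^{\zeta^2/4},\qquad e^{a\zeta-a^2}\le1+a\zeta+a^2\zeta^2e^{\zeta^2/4}. \tag{A.6}
$$

The second inequality follows from the first if $a\zeta>1$, and otherwise from $e^u\le1+u+u^2$ for $u\le1$.

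Let $t=\sqrt{\log p/n}$, $\omega_i=\|v_{i-1}\|_\Sigma$ and $\mathcal I=\{i:t\omega_i>1\}$. Since $\zeta^4\le8e^{\zeta^2/2}$, Cauchy–Schwarz gives
$$\mathbb E[z_i^2\zeta_i^2e^{\zeta_i^2/4}\mid\mathcal F_{i-1}]\le C\omega_i^2.$$
Use the first inequality in (A.6) for $i\in\mathcal I$ and the second for $i\notin\mathcal I$. For either sign, this yields

$$
\mathbb E[e^{\pm tz_i\zeta_i-t^2z_i^2}\mid\mathcal F_{i-1}]\le\exp\{\pm t\kappa_i\mathbf 1_{i\notin\mathcal I}+C\min(t^2\omega_i^2,1)\}.
$$

Put $V=\sum_i\min(t^2\omega_i^2,1)$. By Markov's inequality for the two supermartingales, with probability at least $1-2p^{-3}$,

$$
t\Big|\sum_i(z_i\zeta_i-\kappa_i)\Big|\le t^2\|z\|_2^2+CV+t\sum_{i\in\mathcal I}|\kappa_i|+3\log p. \tag{A.7}
$$

*Step 3: bounding the right-hand side.* On $\mathcal E$, Lemma 7 gives $\|z\|_2^2\le8Kn$. By Lemma 8, outside a further event of probability $p^{-3}$, we then have $|\mathcal I|\le V\le C\log p$.

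Lemma 7 also gives $\|v_{i-1}-e_j\|_2^2\le8K\eta n$. For $0\le u\le1/\eta$ we have $u(1-\eta u)^{2k}\le1/(\eta(k+1))$. Hence

$$
|\kappa_i|\le\|\Sigma^{1/2}(I-\eta\Sigma)^{n-i}v_{i-1}\|_2\le\sqrt K+\sqrt{\frac{8Kn}{n-i+1}}\le C\sqrt{\frac n{n-i+1}}.
$$

It follows that $\sum_{i\in\mathcal I}|\kappa_i|\le C\sqrt{n|\mathcal I|}\le C\sqrt{n\log p}$. The right side of (A.7) is therefore at most $C\log p$, and (A.5) is at most $C\sqrt{n\log p}$ in absolute value.

Reversing the order of the observations gives the same bound with $B^T$ in place of $B$. Average the two bounds and take a union bound over $j$. ∎

### A.2 Upper bounds

**Lemma 11.** *Let $F$ be symmetric and $Y=X(\beta+b)+\epsilon$, with $\beta$ $s$-sparse. Suppose that (4.1) holds, $s\log p\le cn$, $\lambda\ge4\|X^TF^2\epsilon/n\|_\infty$ and $b^TMb\le s\lambda^2$. Then (4.2) holds.*

*Proof.* Let $\Delta=\hat\beta-\beta$, and let $S$ be the support of $\beta$. Comparing the objective at $\hat\beta$ and $\beta$ gives
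$$
\Delta^TM\Delta\le2\Delta^TMb+\tfrac\lambda2\|\Delta\|_1+\lambda(\|\Delta_S\|_1-\|\Delta_{S^c}\|_1).
$$
Since $2\Delta^TMb\le\frac12\Delta^TM\Delta+2b^TMb$, we get

$$
\Delta^TM\Delta+\lambda\|\Delta\|_1\le4s\lambda^2+4\lambda\sqrt s\|\Delta\|_2. \tag{A.8}
$$

If $\|\Delta\|_2\ge\sqrt s\lambda$, then $\|\Delta\|_1\le8\sqrt s\|\Delta\|_2$. In this case (4.1) and (A.8) give $c\|\Delta\|_2^2\le8\lambda\sqrt s\|\Delta\|_2$. So $\|\Delta\|_2\le C\sqrt s\lambda$ in either case, and (A.8) gives the $\ell_1$-bound. ∎

**Proof of Theorem 3.** By Lemma 7, $b^TMb\le2\tau^2\|b\|_2^2/n$. Combine this with (A.1) and Lemmas 9–11. ∎

**Proof of Theorem 1.** By (D) and Jensen's inequality, $\mathbb E\exp\{\|x\|_2^2/(K^3p)\}\le2$. Thus $\max_i\|x_i\|_2^2\le2K^3p\log n$ with probability at least $1-2/n$. On the event (A.1), we also have $2\max_i\|x_i\|_2^2\ge2\operatorname{Tr}\hat\Sigma\ge\operatorname{Tr}\Sigma$.

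With probability at least $1-C/n$, the default $\tau^2$ therefore lies in the deterministic set
$$
\mathcal T=\{2^kp:k\ge0\}\cap[\operatorname{Tr}\Sigma,\ Cp\log n].
$$
This set has at most $C\log n$ elements. Apply Theorem 3 to each of them and take a union bound. Here $\mu=0$ and $\tau^2\|b\|_2^2/(ns)\le C\sigma^2\log n/n$. ∎

**Proof of Theorem 4.** As in the last proof, it suffices to treat a fixed $\tau^2\in\mathcal T$. Put
$$\rho=\tau^2/n\ge1,\qquad J=\Sigma_H(\Sigma_H+\rho I)^{-1},\qquad \ell=\max(d,1)/p.$$
Then $\max_jJ_{jj}\le\ell$ and $\rho\ell\le C\Lambda/n$. Define the norm
$$
N(v)=\inf\{\|v'\|_1+\ell^{-1/2}\|v''\|_2:\ v=v'+v''\}.
$$
For $0\le k\le n$, it satisfies

$$
\|J^{1/2}v\|_2\le\sqrt\ell\,N(v),\qquad N(\Sigma_\xi v)\le KN(v),\qquad N\big((I-\eta\Sigma_H)^kv\big)\le3N(v). \tag{A.9}
$$

The first bound uses $J_{jj}\le\ell$ and $J\preceq I$. The second holds because $\Sigma_\xi$ has operator norm at most $K$ on both $\ell_1$ and $\ell_2$. For the third, note that for $0\le u\le1/\eta$,
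$$0\le1-(1-\eta u)^k\le\min(1,u/\rho)\le2\sqrt{u/(u+\rho)}.$$
Hence $\|v-(I-\eta\Sigma_H)^kv\|_2\le2\|J^{1/2}v\|_2$, and the first bound applies.

Fix $j$, and let $a_k=(I-\eta\Sigma)^ke_j$. Then
$$
a_k=(I-\eta\Sigma_H)^ke_j-\eta\sum_{i<k}(I-\eta\Sigma_H)^{k-1-i}\Sigma_\xi a_i .
$$
By (A.9) and induction, $N(a_k)\le3(1+3\eta K)^k\le3e^{3K}$ for $k\le n$. Thus $g=Ge_j$ has $N(g)\le C$.

Since $\Sigma g=\rho(e_j-a_n)$, we have $(\Sigma_H+\rho I)g=\rho(e_j-a_n+g)-\Sigma_\xi g$. This vector has $N$-norm at most $C\rho$. By the first bound in (A.9),

$$
\|g\|_{\Sigma_H}^2=g^TJ(\Sigma_H+\rho I)g\le C\rho\ell. \tag{A.10}
$$

From $\beta^T\Sigma_\xi\beta\le\mathbb Ey^2$ we get $\|\beta\|_2\le C\sigma$, and so $\|J^{1/2}\beta\|_2\le\sqrt\ell\|\beta\|_1\le C\sigma\sqrt{s\ell}$. Choose $b=-J\beta$, and put $\theta=\beta+b=(I-J)\beta$. Then
$$
\|b\|_2\le C\sigma\sqrt{s\ell},\qquad \|\theta\|_{\Sigma_H}^2\le\rho\,\beta^TJ\beta\le C\sigma^2s\rho\ell\le C\sigma^2,\qquad \|\theta\|_{\Sigma_\xi}\le C\sigma.
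$$
Hence $\epsilon=y-x^T\theta$ has $\|\epsilon\|_{\psi_2}\le C\sigma$. Moreover, $\mu=\mathbb E[my]-\Sigma_H\theta+\Sigma_\xi J\beta$. By (A.9) and (A.10),
$$
|(G\mu)_j|\le\|g\|_{\Sigma_H}(\sigma+\|\theta\|_{\Sigma_H})+\|J^{1/2}\Sigma_\xi g\|_2\|\beta\|_2\le C\sigma\sqrt{\rho\ell}.
$$
Also $\tau\|b\|_2/\sqrt{ns}\le C\sigma\sqrt{\rho\ell}$. Theorem 3 completes the proof. ∎

**Proof of Proposition 5.** For Lava, $M=\lambda_2\hat\Sigma(\hat\Sigma+\lambda_2I)^{-1}$, so

$$
v^TMv=\min_w\{\|X(v-w)\|_2^2/n+\lambda_2\|w\|_2^2\}. \tag{A.11}
$$

Put $\tau^2=Kp/\pi_0$. Form $X'$ by replacing each row of $X$ with norm above $\tau$ by zero. By Markov's inequality, a row is replaced with probability at most $\pi_0$, so the new rows still satisfy (A.3) with the original $\Sigma$.

By (A.1) and Lemma 9, the two-pass matrix $M'$ of $X'$ satisfies (4.1) with the required probability. Lemma 7 gives, for every $w$,
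$$
v^TM'v\le4\|X(v-w)\|_2^2/n+4\tau^2\|w\|_2^2/n .
$$
Thus $M'\preceq CM$ whenever $\lambda_2\ge p/n$. The claim for Trim follows from $\min(d_i^2,ap)\ge a\,pd_i^2/(p+d_i^2)$. ∎

**Proof of Theorem 2(b).** Put $\delta=\log p/n$, $\hat\mu=X^T\epsilon/n$ and $a_j=\lambda_2(\Sigma+\lambda_2I)^{-1}e_j$. Note that $\|a_j\|_\Sigma^2\le K$. The resolvent identity gives
$$
X_j^TF^2\epsilon/n=a_j^T\hat\mu+a_j^T(\Sigma-\hat\Sigma)(\hat\Sigma+\lambda_2I)^{-1}\hat\mu .
$$
By Bernstein's inequality, with probability at least $1-C/p$, for all $j$,
$$|a_j^T\hat\mu|+\|\hat\mu\|_\infty\le C\sigma\sqrt\delta,\qquad \|(\Sigma-\hat\Sigma)a_j\|_\infty\le C\sqrt\delta.$$
Since $\lambda_2=p\delta^{2/3}$, it follows that
$$
\|X^TF^2\epsilon/n\|_\infty\le C\sigma(\sqrt\delta+p\delta/\lambda_2)\le C\sigma\delta^{1/3}.
$$
By (A.11), $b^TMb\le\lambda_2\|b\|_2^2\le s\sigma^2\delta^{2/3}$. As $\lambda_2\ge p/n$, Proposition 5 and Lemma 11 apply. ∎

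### A.3 Lower bounds

**Proof of Theorem 2(a).** By rescaling $y$, we may take $\sigma=3$. In this proof all constants are universal, and $o(1)$ terms are uniform in $p$.

*Step 1: the models.* Let $q=\lfloor n^{2/3}\rfloor$, let $\alpha\in(0,1/10)$ be a small constant, and put $a=\alpha q/n$. The models are indexed by a sign $\varsigma\in\{-1,1\}$ and a vector $\gamma\in\mathbb R^q$. Put
$$
\alpha_1=\varsigma\alpha,\qquad\alpha_0=-\varsigma\alpha(1-2q/n).
$$

Let $\Gamma\in\mathbb R^{q\times p}$ have first column $\gamma$. Its other columns are fixed coordinate vectors of $\mathbb R^q$, each used at least $\lfloor(p-1)/q\rfloor$ times. For large $n$, this gives $\Gamma\Gamma^T\succeq\frac p{2q}I$.

Take independent $Z\sim\mathrm{Bernoulli}(1/2)$, $g\sim N(0,I_q)$, $\xi\sim N(0,I_p)$ and $\nu\sim N(0,1)$. Define
$$
h=Zg,\qquad x=\Gamma^Th+\xi,\qquad y=-2\varsigma a\,\gamma^Th+\alpha_Z\xi^{(1)}+(1-\alpha_Z^2)^{1/2}\nu,
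$$
and let $\beta=(\mathbb E\alpha_Z)e_1=\varsigma ae_1$.

We check that this model lies in $\mathcal P(1,3,3)$ if $\|\gamma\|_2\le2$. We have $\Sigma=I+\Gamma^T\Gamma/2$ and $\mathbb E[x(y-x^T\beta)]=-\frac32\varsigma a\Gamma^T\gamma$. The best linear predictor is therefore $\beta+b$ with $b=-\frac32\varsigma a\Sigma^{-1}\Gamma^T\gamma$. The singular value decomposition of $\Gamma$ gives
$$
\|b\|_2^2\le\frac{9a^2\|\gamma\|_2^2}{\lambda_{\min}(\Gamma\Gamma^T)}\le\frac{72\alpha^2q^3}{n^2p}\le\frac1p .
$$
Also $\Sigma\succeq I$, $\Sigma_{jj}\le3$ and $\mathbb E\epsilon^2\le\mathbb Ey^2\le1.1$. Given $Z$, every linear form in $(x,y)$ is centred Gaussian, with at most twice its unconditional variance. Since $\|N(0,1)\|_{\psi_2}=\sqrt{8/3}$, both sub-Gaussian conditions hold.

Now draw $\gamma\sim N(0,I_q/q)$. We will show that the two resulting laws of the Gram matrix of $[\mathbf 1,X,Y]$, for $\varsigma=\pm1$, are close in total variation.

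*Step 2: reduction.* Let $\mathbf H$ have rows $h_i^T$, and put $\Phi=[\mathbf 1,\mathbf H,X_1,Y]$. Then
$$[\mathbf 1,X,Y]=\Phi A+\Xi,$$
where $A$ does not depend on $(\varsigma,\gamma)$. The matrix $\Xi$ is independent of $\Phi$. It has independent standard Gaussian columns at the positions of $X_2,\dots,X_p$, and zeros elsewhere.

Two matrices with the same Gram matrix differ by an orthogonal factor on the left, and the law of $\Xi$ is invariant under such factors. Hence the conditional law of the observed Gram matrix given $\Phi$ depends only on $\Phi^T\Phi$, and not on $\varsigma$. It suffices to compare the two laws of $\Phi^T\Phi$.

Condition on $(Z_i)$ and $\mathbf H$, whose law does not depend on $\varsigma$. Let $n_1=\sum_iZ_i$, and write $T=\mathbf H^T\mathbf H=O\operatorname{diag}(t_k)O^T$ with $O$ orthogonal. As $q/n\to0$, the standard bounds for singular values of Gaussian matrices show that
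$$\mathcal G=\{|n_1-n/2|\le n/8,\ \|2T/n-I\|_{\mathrm{op}}\le1/2\}$$
has probability $1-o(1)$.

On $\mathcal G$, choose $Q\in\mathbb R^{n\times(q+2)}$ with orthonormal columns as follows. The first $q$ columns form $\mathbf HO\operatorname{diag}(t_k^{-1/2})$, so they are supported on $\{i:Z_i=1\}$. The last two are supported on $\{i:Z_i=1\}$ and $\{i:Z_i=0\}$ respectively, and are chosen so that $\mathbf 1$ lies in the range of $Q$. Given the conditioning, $\Phi^T\Phi$ is a function of
$$
U=Q^T[X_1,Y],\qquad R=[X_1,Y]^T(I-QQ^T)[X_1,Y].
$$

The matrix $[X_1,Y]$ equals $\mathbf H\gamma\,(1,-2\varsigma a)$ plus noise. The noise rows are independent Gaussian pairs with unit variances and correlations $\alpha_{Z_i}$. Completing $Q$ to an orthonormal basis within each subpopulation shows that $U$ and $R$ are conditionally independent, and that $U$ has independent centred Gaussian rows.

*Step 3: the law of $U$.* For $k\le q$, row $k$ has covariance matrix
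$$
\begin{pmatrix}1+t_k/q&\varsigma\alpha(1-2t_k/n)\\ \varsigma\alpha(1-2t_k/n)&1+4a^2t_k/q\end{pmatrix}.
$$
On $\mathcal G$ we have $t_k\ge n/4$, so its squared correlation is at most $4\alpha^2(q/n)(1-2t_k/n)^2\le\alpha^2$. The last two rows have correlations $\alpha_1$ and $\alpha_0$.

Changing $\varsigma$ only flips the signs of these correlations. The Kullback–Leibler divergence between centred bivariate normal laws with the same variances and correlations $\pm\varrho$ is $2\varrho^2/(1-\varrho^2)$, which is at most $4\varrho^2$ here. The divergence between the two conditional laws of $U$ is thus at most
$$
16\alpha^2\frac qn\|I-2T/n\|_F^2+8\alpha^2 .
$$
Since $\mathbb Ehh^T=I/2$,
$$\mathbb E\|I-2T/n\|_F^2\le\frac4n\mathbb E\|h\|_2^4\le\frac{6q^2}{n}.$$
As $q^3\le n^2$, the expected divergence on $\mathcal G$ is at most $104\alpha^2$. By Pinsker's inequality, $U$ contributes at most $8\alpha$ to the total variation distance.

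*Step 4: the law of $R$.* The matrix $R$ is a sum of two independent $2\times2$ Wishart matrices. They have $n_1-q-1$ and $n-n_1-1$ degrees of freedom, and their scale matrices have unit diagonal and off-diagonal entries $\alpha_1$ and $\alpha_0$.

In fixed dimension, the total variation distance between a Wishart law and the normal law with the same mean and covariance tends to zero as the degrees of freedom grow (see Bubeck et al., 2016, for a stronger result). By linear invariance, this distance does not depend on the scale matrix. Applying this to both summands shows that, uniformly on $\mathcal G$, the vector $(R_{11},R_{22},R_{12})$ is within $o(1)$ of the normal law with the same mean and covariance.

Put $n'=n-q-2$. The mean is $(n',n',u)$, where
$$
u=\alpha_1(n_1-q-1)+\alpha_0(n-n_1-1)=2\varsigma\alpha\big[(1-q/n)(n_1-n/2)-q/n\big].
$$
By the formula for Gaussian fourth moments, the covariance is $n'\{\operatorname{diag}(2,2,1)+O(\alpha)\}$.

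For small $\alpha$, the Gaussian divergence formula and Pinsker's inequality bound the distance between the two normal laws by $C\alpha(1+|n_1-n/2|/\sqrt n)$. The expectation of this bound is at most $C\alpha$.

*Step 5: conclusion.* The two laws of the observed Gram matrix are at distance at most $C\alpha+o(1)$. This is at most $1/10$ for a suitable $\alpha$ and large $n$.

The events $\{|\hat\beta_1-a|<a\}$ and $\{|\hat\beta_1+a|<a\}$ are disjoint. So for one of the two signs, $|\hat\beta_1-\beta_1|\ge a$ has probability at least $0.45$, on average over $\gamma$. Since $\mathbb P(\|\gamma\|_2>2)=o(1)$, some $\gamma$ with $\|\gamma\|_2\le2$ gives probability at least $0.4$. Finally, $a\ge\alpha n^{-1/3}/2$. ∎

**Proof of Proposition 6.** Let $(T,\omega)$ equal $(1,4)$ with probability $3/4$, and $(4,-3)$ with probability $1/4$. With an independent $\xi\sim N(0,I_p)$, put
$$x=\sqrt T\,\xi,\qquad\beta=e_1+e_2,\qquad\epsilon=\omega x^{(1)},\qquad y=x^T\beta+\epsilon.$$
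Since $\mathbb E[T\omega]=0$, the model satisfies (D) and (2.1) with $b=0$.

Let $D=\operatorname{diag}(T_i)$. As $p/n\to\infty$, we have $\|XX^T/p-D\|_{\mathrm{op}}\to0$ and $d_{\lfloor n/2\rfloor}^2/p\to1$ in probability.

Up to a scalar that can be absorbed into $\lambda$, the three transformations satisfy $F^2=\varphi(XX^T/d_{\lfloor n/2\rfloor}^2)$, with $\varphi(t)$ equal to $\min(1,1/t)$, $1/t$ and $1/(1+t)$ respectively. Uniform polynomial approximation of $\varphi$ on $[1/2,5]$ gives $\|F^2-\varphi(D)\|_{\mathrm{op}}\to0$. Hence, in probability,
$$
(X_1-X_2)^TF^2\epsilon/n\to\mathbb E[\varphi(T)T\omega].
$$
The limit is $9/4$ for Trim and Puffer, and $9/10$ for Lava. Also $\|F^2\|_{\mathrm{op}}\le1+o_p(1)$ and $\max_j\|X_j\|_2^2/n\to7/4$.

Suppose that $\|\hat\beta-\beta\|_1<1$ for some $\lambda$. Then $\hat\beta_1$ and $\hat\beta_2$ are both positive. Subtracting their optimality conditions gives
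$$(X_1-X_2)^TF^2\epsilon=(X_1-X_2)^TF^2X(\hat\beta-\beta).$$
Therefore $9/10-o_p(1)\le(7/2+o_p(1))\|\hat\beta-\beta\|_1$, with remainders that do not depend on $\lambda$. Since $9/35>1/4$, the claim follows. ∎
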